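# The Exact Cube-Root Price of Strict Fairness without a Known Horizon in Regular Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a robot give up by promising each teammate a minimum share of the work at every moment, when different jobs suit different people? We answer this question for linear contextual bandits with i.i.d. contexts, in which arm $i$ must have at least $\lfloor v_it\rfloor$ pulls after every round $t$, with $0<v_i<1/K$. We treat every *regular* instance: contexts are continuously spread, at least one quota binds, and the quota prices are nondegenerate.

When the horizon is unknown, the optimal regret grows as $T^{1/3}$. We determine the infimum $C^*$ of $\limsup_T \mathrm{Reg}_T/T^{1/3}$ for any number $K$ of arms. It is the value of a convex variational problem, and has a closed form in terms of the first Airy zero when one quota binds. The lower bound holds even if the instance is known. For every $\eta>0$, one algorithm that learns from bandit feedback comes within $\eta$ of $C^*$ on all regular instances and never misses a quota. If the quotas need only hold in expectation, or if the horizon is known, regret $O(\log^2T)$ is attainable on the same instances.

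## 1 Introduction

A robot that hands out work to several people must decide who gets each job. Picture one that passes repair jobs to an expert and a trainee, and has promised the trainee a quarter of them. The trainee does almost as well as the expert on some jobs and much worse on others. The robot would like to fill the quota with jobs of the first kind, but those arrive at random. How much does it lose by keeping its promise at all times?

Claure, Chen, Modi, Jung and Nikolaidis [1] formulated two versions of such a promise. Under a *strict* rate, the realized allocation meets the quota throughout the task. Under a *stochastic* rate, it does so in expectation. For identical jobs, they obtained essentially the same logarithmic regret bound for both.

We show that the two promises have very different costs once jobs differ. On every regular linear contextual instance (Definition 1), we prove the following.

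| Fairness | Horizon | Regret |
|---|---|---|
| strict | unknown | order $T^{1/3}$, with optimal $\limsup$ constant $C^*$ (Theorems 1, 2) |
| in expectation | unknown | $O(\log^2T)$ (Theorem 3) |
| strict | known | $O(\log^2T)$ (Theorem 4) |

The exponent comes from a simple balance. To avoid giving the trainee an unsuitable job at a deadline, the robot keeps the trainee about $L$ jobs ahead of quota. This surplus wastes order $L$ reward whenever the task ends. Holding it near $L$ requires biasing each decision by about $1/L$, at a cost of $1/L^2$ per round. The sum $L+T/L^2$ is smallest at $L\approx T^{1/3}$.

Our main contribution is the exact constant, for any number of interacting quotas, together with a proof that learning the rewards and the context distribution adds nothing to it.

## 2 Background

### 2.1 Minimum Rates in Resource Distribution

The user study in [1] found that the minimum rate affects how much weaker teammates trust the system. Patil et al. [2] gave a general way to enforce strict rates, and showed that regret is bounded when there are no contexts. Li, Liu and Ji [3] studied long-run rates with randomly available arms.

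Chen et al. [4] added contexts, imposed rates on marginal selection probabilities, and obtained $O(\sqrt T)$ regret. Work on general constraints [5, 6, 7] bounds regret and cumulative violation, typically at the $\sqrt T$ scale. The algorithm of [5] eventually has no violation in expectation. Gap-dependent logarithmic bounds appear in [8], and [9] studies task assignment under capacity constraints. These results use different, often weaker, assumptions than ours. To our knowledge, the optimal regret under strict anytime quotas with continuous contexts had not been determined.

The balance between a buffer and the cost of steering it is known in queueing. It is the square-root law of Berry and Gallager [10] and Neely [11], and it yields cube-root losses in queue pricing [12, 13]. Kim and Randhawa [12] solve a one-dimensional drift control problem of this kind. Our limiting problem is a state-constrained control problem in the sense of Lasry and Lions [14]. Its one-dimensional optimizer is the Ferrari–Spohn diffusion [15].

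We also use occupation measures [16], diffusion schemes with decreasing steps [17], learning without forced exploration [18], and convergence of empirical prices [19]. Logarithmic losses with a known horizon are familiar from online linear programming [19].

### 2.2 Contextual Bandits with Minimum Rates

There are $K\ge2$ arms with rates $v_i\in(0,1/K)$. In round $t$ the algorithm sees a context $\xi_t\in\mathbb R^d$, drawn i.i.d. with $|\xi_t|\le1$. It pulls an arm $i_t$ and observes only its reward $r_t\in[0,1]$. The conditional mean reward of arm $i$ is $u_i(\xi_t)=\langle\theta_i,\xi_t\rangle\in[0,1]$. The parameters and the context distribution are unknown.

Let $n_i(t)$ count the pulls of $i$ through round $t$, and call $b_i(t)=n_i(t)-v_it$ its *surplus*. An algorithm is

- *strictly fair* if $n_i(t)\ge\lfloor v_it\rfloor$, equivalently $b_i(t)>-1$, almost surely for all $i,t$;
- *fair in expectation* if $\Pr(i_t=i)\ge v_i$ for all $i,t$;
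- *horizon-free* if its decisions do not depend on the horizon $T$.

Let $\mathrm{OPT}$ be the largest expected one-round reward of a randomized map from contexts to arms that picks each arm $i$ with probability at least $v_i$. The regret is
$$\mathrm{Reg}_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_t .$$
On regular instances, using the best strictly fair policy as the benchmark changes this by only $O(\log T)$ (Section 3.3).

For $y\in\mathbb R^K$ define
$$g(y)=\mathbb E\max_i\,(u_i+y_i)-v\cdot y,\qquad p_i(y)=\Pr(i\text{ maximizes }u+y).$$
Let $\lambda$ minimize $g$ over $y\ge0$. We call $\lambda_i$ the *price* of quota $i$, and $B=\{i:\lambda_i>0\}$ the set of *binding* quotas.

**Definition 1.** An instance is *regular* if:

- **(R1)** $\Pr(\langle z,\xi\rangle=0)=0$ for every $z\ne0$.
- **(R2)** Each difference $u_i-u_j$, $i\ne j$, has a bounded density.
- **(R3)** $B\neq\emptyset$, and $p_j(\lambda)>v_j$ for $j\notin B$. Moreover, $g$ is $C^2$ near $\lambda$, and $H=(\partial_i\partial_jg(\lambda))_{i,j\in B}$ is positive definite.

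## 3 Algorithm

We give three algorithms and a lower bound. All proofs are in the Appendix.

The algorithms share their estimates. After $t$ rounds, let $\hat u_i$ be the ridge regression fit to the pulls of arm $i$, with regularization $1$ and values clipped to $[0,1]$. Let $\hat g,\hat p$ be the versions of $g,p$ computed from $\hat u$ and the first $t$ contexts, breaking ties by index. Let $\hat\lambda$ minimize $\hat g$ over $y\ge0$, and put $\hat B=\{i:\hat\lambda_i>t^{-1/4}\}$. With $\mathbf e_j$ the $j$th unit vector, let $\hat H$ be the symmetric part of
$$\Big(t^{1/4}\big[\hat p_i(\hat\lambda+t^{-1/4}\mathbf e_j)-\hat p_i(\hat\lambda)\big]\Big)_{i,j\in\hat B}.$$
At $t=0$, all estimates are zero and $\hat B=\emptyset$.

### 3.1 Strict Rates with an Unknown Horizon

The constant describes the cheapest way to keep a diffusion inside an orthant. Let $\Gamma=\operatorname{diag}(v_B)-v_Bv_B^\top$, which is positive definite because $\sum_iv_i<1$.

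**Definition 2.** A probability measure $\rho$ on $[0,\infty)^B$ and a field $a\in L^2(\rho;\mathbb R^B)$ form a *stationary pair* if
$$\int\Big(a\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\Gamma\nabla^2\varphi)\Big)d\rho=0\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^B).\tag{1}$$
Let $C^*$ be the infimum over stationary pairs of
$$J(\rho,a)=\int\Big(\lambda\cdot x+\tfrac32\,a^\top H^{-1}a\Big)d\rho .$$

Here $\rho$ represents the law of the scaled surplus $t^{-1/3}b_B(t)$, and $a$ its drift. For each $\eta>0$, Lemma 3 supplies smooth fields $a(x;B,\lambda,H)$ of cost at most $C^*+\eta$. Write $v_{\min}=\min_iv_i$, $f=1-\sum_iv_i$, and $U(x)=\sum_i(x_i^{-1}+x_i^2)$.

> **Algorithm 1: Surplus steering.** Input: $v,\eta$.
>
> Whenever $t\ge0$ rounds are complete and no reset is running:
>
> 1. **Test** whether $\hat B\ne\emptyset$, $\hat H$ is positive definite, every $b_i(t)>0$, and $X=t^{-1/3}b_{\hat B}(t)$ satisfies $U(X)\le\ln^2t$.
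> 2. If so, **steer**. Set $w=t^{-1/3}\hat H^{-1}a(X;\hat B,\hat\lambda_{\hat B},\hat H)$ on $\hat B$ and $w=0$ elsewhere. Pull an arm maximizing $\hat u_i(\xi_{t+1})+\hat\lambda_i+w_i$.
> 3. Otherwise, **reset**. Let $t'=\lceil\max\{t/v_{\min},(4K/f)^{3/2}\}\rceil$. Choose integer targets summing to $t'$, with $N_i=\lceil v_it'+t'^{1/3}\rceil$ on $\hat B$ and $N_i\ge v_it'+ft'/(2K)$ elsewhere. Through round $t'$, pull the arm of smallest surplus among those below target.

The targets exist because $K(t'^{1/3}+1)\le ft'/2$ and $\hat B\ne[K]$. The latter holds because lowering all coordinates of $y$ equally lowers $\hat g$. The targets are reachable because $N_i\ge v_it'\ge t$.

**Theorem 1.** *For every $\eta>0$, Algorithm 1 is horizon-free and strictly fair. On every regular instance,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{T^{1/3}}\le C^*+\eta .$$

No smaller constant is possible, even with full knowledge of the instance and some tolerance for missed quotas.

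**Theorem 2.** *Fix a regular instance and a horizon-free algorithm, which may know the instance. Suppose $\mathbb E\,(v_it-n_i(t))^+=o(t^{1/3})$ for all $i$, as holds under strict fairness. Then*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T^{1/3}}\ \ge\ \liminf_{N\to\infty}\frac1{\ln N}\sum_{T=1}^N\frac1T\cdot\frac{\mathrm{Reg}_T}{T^{1/3}}\ \ge\ C^*>0 .$$

### 3.2 Stochastic Rates with an Unknown Horizon

For fairness in expectation, we solve an assignment problem that includes the current context, as Kesselheim et al. [20] do for online packing. Symmetry then enforces the rates exactly.

> **Algorithm 2: Symmetric assignment.** Input: $v$.
>
> Pull a uniformly random arm in round 1. During epoch $k\ge0$, which consists of rounds $2^k+1,\dots,2^{k+1}$, freeze $\hat u$ at its value after round $2^k$. In the $n$th round of the epoch:
>
> 1. Fractionally assign the epoch's $n$ contexts, including the current one, to the arms. Maximize total $\hat u$ subject to each arm $i$ receiving mass at least $v_in$. Take the optimum of least Euclidean norm.
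> 2. Draw the arm from the current context's assignment.

**Theorem 3.** *Algorithm 2 is horizon-free and fair in expectation. On every regular instance, $\mathrm{Reg}_T=O(\log^2T)$.*

### 3.3 Strict Rates with a Known Horizon

An algorithm that knows $T$ can use up its surplus before the end. For $\Lambda\ge3$, set $\tau_t=1+(T-t)/\Lambda$ and
$$V_t^B(b)=-\Lambda^3\sum_{i=1}^K\ln(b_i+\Lambda)+\Lambda\sum_{i\in B}\Big(\sqrt{b_i^2+\tau_t^2}-\tau_t\Big).$$

> **Algorithm 3: Surplus draining.** Input: $v,T,\Lambda$.
>
> In round $t+1$, if some surplus is negative, pull an arm of smallest surplus. Otherwise, set $w=-\nabla V_{t+1}^{\hat B}(b(t))$ and pull an arm maximizing $\hat u_i(\xi_{t+1})+\hat\lambda_i+w_i$.

**Theorem 4.** *Algorithm 3 is strictly fair. Every regular instance has constants $C,\Lambda_0$ such that $\mathrm{Reg}_T\le C\Lambda^4\ln T$ for all $\Lambda\ge\Lambda_0$ and $T\ge2$. In particular, the instance-independent choice $\Lambda=3+(\ln T)^{1/4}$ gives regret $O(\log^2T)$.*

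By identity (2) below, a strictly fair allocation earns at most $T\cdot\mathrm{OPT}+\sum_i\lambda_i$ in expectation, even if it sees all contexts in advance. Theorem 4 with $\Lambda=\Lambda_0$ comes within $O(\log T)$ of this. Thus Theorems 1 and 2 hold with the same constant against the best strictly fair policy for each horizon.

## 4 Evaluation

We evaluate the constant analytically. Let $\sigma_i^2=v_i(1-v_i)$, and let $-\alpha=-2.3381\ldots$ be the first zero of the Airy function.

**Proposition 1.** *On every regular instance, with $\|H\|$ the operator norm,*
$$\alpha\sum_{i\in B}\Big(\frac{3\lambda_i^2\sigma_i^4}{2\|H\|}\Big)^{1/3}\le C^*\le\alpha\sum_{i\in B}\Big(\frac{3\lambda_i^2(\Gamma H^{-1}\Gamma)_{ii}}{2}\Big)^{1/3}.$$
*If only quota $i$ binds, the bounds coincide:*
$$C^*=\alpha\Big(\frac{3\lambda_i^2v_i^2(1-v_i)^2}{2H}\Big)^{1/3}.$$

For two teammates with the second quota binding, $\lambda_2$ is the $v_2$-quantile of the skill gap $u_1-u_2$, and $H$ is the density of the gap there. If the gap is uniform on $[0,1]$, then $\lambda_2=v_2$ and $H=1$. The rates $1/4$ and $1/3$ used in [1] then give $C^*\approx0.348$ and $C^*\approx0.472$.

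## 5 Discussion

Strict fairness requires a different design when jobs differ. A pull reserved without looking at the context contributes a positive constant to the sum in (2). Reserving a fixed fraction of the rounds, which works well for identical jobs [1], therefore gives linear regret on regular instances.

The quotas also help the learner. Under (R1), any fixed fraction of the contexts identifies a linear reward function, so the quotas supply all the exploration needed. Estimation errors are of order $t^{-1/2}$, while the steering bias is of order $t^{-1/3}$. This is why learning does not affect $C^*$.

### 5.1 Limitations

The bounds are asymptotic for each fixed regular instance, and are not uniform near degenerate ones. Finite context sets are excluded by (R2). Theorem 2 concerns an average over horizons, since an algorithm can do well at selected horizons. The fields in Algorithm 1 come from an approximation argument, and we give no bound on the time needed to compute them. We do not claim that the $\log^2T$ bounds are optimal, and we report no user study.

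## 6 Conclusion

On regular linear contextual instances, meeting quotas at every moment without knowing when the task ends costs order $T^{1/3}$. We identified the optimal constant and showed that it can be approached from bandit feedback. Announcing the horizon, or requiring the quotas only in expectation, reduces the cost to polylogarithmic.

## References

1. H. Claure, Y. Chen, J. Modi, M. Jung, S. Nikolaidis. Multi-armed bandits with fairness constraints for distributing resources to human teammates. HRI, 2020. arXiv:1907.00313.
2. V. Patil, G. Ghalme, V. Nair, Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. JMLR, 2021. arXiv:1907.10516.
3. F. Li, J. Liu, B. Ji. Combinatorial sleeping bandits with fairness constraints. arXiv:1901.04891.
4. Y. Chen, A. Cuellar, H. Luo, J. Modi, H. Nemlekar, S. Nikolaidis. Fair contextual multi-armed bandits: theory and experiments. UAI, 2020.
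5. X. Liu, B. Li, P. Shi, L. Ying. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. NeurIPS, 2021.
6. A. Slivkins, K. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints. COLT, 2023.
7. D. Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.
8. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.
9. S. Wu, S. Kher, P. Smyth. Learning to assign prediction tasks to agents with capacity constraints. arXiv:2605.27999.
10. R. Berry, R. Gallager. Communication over fading channels with delay constraints. IEEE Trans. Inf. Theory, 2002.
11. M. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. IEEE Trans. Inf. Theory, 2007.
12. J. Kim, R. Randhawa. The value of dynamic pricing in large queueing systems. Operations Research, 2018.
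13. S. Varma, P. Bumpensanti, S. Maguluri, H. Wang. Dynamic pricing and matching for two-sided queues. Operations Research, 2023.
14. J.-M. Lasry, P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. Math. Ann., 1989.
15. P. Ferrari, H. Spohn. Constrained Brownian motion: fluctuations away from circular and parabolic barriers. Ann. Probab., 2005.
16. T. Kurtz, R. Stockbridge. Existence of Markov controls and characterization of optimal Markov controls. SIAM J. Control Optim., 1998.
17. D. Lamberton, G. Pagès. Recursive computation of the invariant distribution of a diffusion. Bernoulli, 2002.
18. H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.
19. X. Li, Y. Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. Operations Research, 2022.
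20. T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. STOC, 2014.
21. S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
22. A. Kulik, M. Scheutzow. A coupling approach to Doob's theorem. Rend. Lincei Mat. Appl., 2015.
23. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
24. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

## Appendix

### A.1 Notations

Fix a regular instance. Positive constants $c,C$ may depend on the instance and on $\eta$, but not on $t,T,\Lambda$. A sequence is *negligible* if it is $O(t^{-k})$ for every $k$. Vectors in $\mathbb R^B$ are extended by zeros to $\mathbb R^K$. Let $O=(0,\infty)^B$, and let $\mathcal F_t$ be the history through round $t$. Put
$$\varepsilon_t=t^{-1/3},\qquad X_t=\varepsilon_tb_B(t),\qquad Q(s)=\min(s^2,|s|),$$
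$$\Delta_t=b(t+1)-b(t),\qquad\delta_t=\mathbb E[(\Delta_t)_B\mid\mathcal F_t].$$
The conditional second moment of $(\Delta_t)_B$ is affine in the pull probabilities of the arms in $B$, so it equals $\Gamma+O(|\delta_t|)$. The *priced loss* of round $t$ is
$$\ell_t=\max_i\big(u_i(\xi_t)+\lambda_i\big)-\big(u_{i_t}(\xi_t)+\lambda_{i_t}\big)\in[0,C].$$

### A.2 Auxiliary Theorems and Lemmas

We use Azuma's inequality and the VC inequality [23]. The latter says that, over a fixed VC class, the empirical frequencies of $n$ i.i.d. points are all within $x/\sqrt n$ of their probabilities, except with probability $Ce^{-cx^2}$. We also use two known theorems.

**Theorem A** ([2], Theorem 1). *Let all $v_i<1/K$. An algorithm that pulls an arm of smallest surplus whenever some surplus is negative is strictly fair.*

**Theorem B.** *Let $a$ be smooth on $O$, and let $\mathcal L=a\cdot\nabla+\frac12\operatorname{tr}(\Gamma\nabla^2)$. Suppose $\mathcal LG\le C$ for a smooth $G\ge0$ whose sublevel sets are compact in $O$. Then the diffusion generated by $\mathcal L$ stays in $O$. Its transition kernels $P_S$ satisfy the following.*

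1. *If a probability measure $\rho$ on $O$ has $\int\mathcal L\varphi\,d\rho=0$ for all $\varphi\in C_c^\infty(O)$, then $\|P_S(x,\cdot)-\rho\|_{TV}\to0$ as $S\to\infty$, uniformly on compact sets.*
2. *Consider a sequence of adapted chains with time steps $h$ tending uniformly to zero and initial laws converging on $O$. Suppose that, uniformly on compact subsets of $O$ and outside events of vanishing probability, their increments are $o(1)$, with conditional mean $h(a+o(1))$ and covariance $h(\Gamma+o(1))$. Then the chains converge in law to the diffusion on bounded time intervals.*

For part 1, $\rho$ is invariant by Echeverría's theorem [21, Theorem 4.9.17]. The diffusion has positive continuous transition densities, so Doob's theorem [22] gives convergence, and Dini's theorem makes it locally uniform. Part 2 is [21, Theorem 7.4.1], in the coordinates $\ln x_i$.

**Lemma 1 (Prices).** *We have $\mathrm{OPT}=g(\lambda)$ and*
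$$\mathrm{Reg}_T=\mathbb E\,\lambda\cdot b(T)+\sum_{t\le T}\mathbb E\,\ell_t.\tag{2}$$
*If $w_j\ge0$ for all $j\notin B$, then*
$$g(\lambda+w)-g(\lambda)\ge cQ(|w|).\tag{3}$$
*For any algorithm and any $\mathcal F_t$-measurable $w\in\mathbb R^K$,*
$$\mathbb E[\ell_{t+1}-w\cdot\Delta_t\mid\mathcal F_t]=g(\lambda)-g(\lambda+w)+D,\qquad D\ge0.\tag{4}$$
*Suppose the pulled arm maximizes scores that are uniformly within an $\mathcal F_t$-measurable $\zeta$ of $u+\lambda+w$. Then $D\le C\zeta^2$, and the conditional pull probabilities are $p(\lambda+w)+O(\zeta)$.*

*Proof.* By (R2), $\nabla g=p-v$, and $p$ is Lipschitz. Optimality gives $p_i(\lambda)\ge v_i$, with equality on $B$. So the rule that maximizes $u+\lambda$ is feasible and earns $g(\lambda)$. No feasible rule earns more, because $\lambda\ge0$. Summing the definition of $\ell_t$ now gives (2).

For (3), write $w=w_B+w'$. For small $w$, (R3) bounds the left side below by
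$$c|w'|+\tfrac12w_B^\top Hw_B-C|w'||w|-o(|w|^2)\ge c'|w|^2 .$$
Convexity along rays extends this to (3).

Identity (4) holds with $D$ the expected shortfall of the pulled arm from the maximum of $u+\lambda+w$. Scores within $\zeta$ can select a different arm only if two coordinates of $u+\lambda+w$ are within $2\zeta$. By (R2) this has probability $O(\zeta)$, and the shortfall is then at most $2\zeta$. ∎

**Lemma 2 (Quotas supply exploration).** *Suppose that $n_i(t)\ge v_it/4$ for all $i$, except with probability $Ce^{-ct}$. Fit $\hat u$ from the first $t$ rounds, and form $\hat g,\hat p,\hat\lambda$ from the contexts of any fixed $n\le t$ rounds. Let $\bar p$ be the empirical version of $p$ on these contexts, using the true $u$. Then*
$$\zeta=\|\hat u-u\|_\infty+\|\bar p-p\|_\infty+|\hat\lambda-\lambda|$$
*satisfies $\Pr(\zeta>x/\sqrt n)\le Ce^{-cx^2}$ for all $x>0$. Also, $\|\hat p-p\|_\infty\le C\zeta$.*

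*Proof.* For $y\ge0$, both $g(y)$ and $\hat g(y)$ are at least $f\|y\|_\infty$, and both are at most $1$ at zero. So $\lambda,\hat\lambda,\zeta$ are bounded, and we may assume $x\le C\sqrt n$.

By (R1) and compactness of the sphere, some $s>0$ has $\Pr(|\langle z,\xi\rangle|\le s)\le v_{\min}/16$ for all unit $z$. By the VC inequality, each such slab contains at most $v_{\min}t/8$ of the first $t$ contexts, except with probability $Ce^{-ct}$. Each arm's Gram matrix then has least eigenvalue at least $s^2v_{\min}t/8$, however its pulls were chosen.

The sum of context times noise over an arm's pulls is a martingale with bounded increments. Azuma's inequality therefore gives the required tail for $\|\hat u-u\|_\infty$. The VC inequality for intersections of $K-1$ halfspaces gives it for $\|\bar p-p\|_\infty$. Call the sum of these two errors $\zeta_0$.

Let $q-v$ be any subgradient of $\hat g$ at $y$. For every $z>2\zeta_0$,
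$$\bar p_i(y-z\mathbf e_i)\le q_i\le\bar p_i(y+z\mathbf e_i).$$
Hence $|q-p(y)|\le C\zeta_0$. This applies in particular to $q=\hat p(y)$.

At $\hat\lambda$, some subgradient satisfies $(q-v)\cdot(\hat\lambda-\lambda)\le0$. By (3), boundedness and convexity,
$$c|\hat\lambda-\lambda|^2\le g(\hat\lambda)-g(\lambda)\le(p(\hat\lambda)-q)\cdot(\hat\lambda-\lambda)\le C\zeta_0|\hat\lambda-\lambda| .$$
Thus $\zeta\le C\zeta_0$. ∎

For a strictly fair algorithm, apply Lemma 2 with $n=t$ and call the error $\zeta_t$. With $E_t=\{\zeta_t\le t^{-2/5}\}$, we get
$$\mathbb E\zeta_t^2\le C/t,\qquad\Pr(E_t^c)\le Ce^{-ct^{1/5}}.\tag{5}$$
For large $t$, on $E_t$ we have $\hat B=B$ and, by (R3), $\hat H=H+o(1)$ uniformly.

Call a stationary pair *tame* if $\rho$ has a smooth positive density on $O$, $a$ is smooth on $O$, and outside a compact subset of $O$ we have $\rho\propto e^{-U}$ and $a=-\frac12\Gamma\nabla U$.

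**Lemma 3 (Tame pairs suffice).** *Fix $B$, $v$ and $\eta>0$. To every $\lambda\in(0,\infty)^B$ and positive definite $H$ one can assign a tame pair with $J\le C^*+\eta$. Its field $a(x;B,\lambda,H)$ can be made continuous in $(\lambda,H)$, uniformly in $x$.*

*Proof.* Write $m=a\rho$. Condition (1) says that $\omega=m-\frac12\Gamma\nabla\rho$ has zero divergence as a distribution. Extend $J$ to finite measures. It is then convex and positively homogeneous in $(\rho,m)$, hence subadditive. The *reference pair*, with $\rho\propto e^{-U}$ and $\omega=0$, has finite cost.

**First we smooth.** Take a stationary pair of finite cost. Let $k_s$ be a probability density that is the square of a smooth function with compact support in $(0,s)^B$. Convolving $(\rho,m)$ with $k_s$ preserves (1). It raises the first term of $J$ by $O(s)$ and, by convexity, does not raise the second. Convexity also gives $\int|\nabla\rho|^2/\rho\le\int|\nabla k_s|^2/k_s<\infty$ for the new pair. Thus $\int|\omega|^2/\rho<\infty$.

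**Next we truncate.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|x|\le R$ and $0$ for $|x|\ge2R$, with $|\nabla\chi|\le C/R$. Replace $(\rho,\omega)$ by $(\chi^2\rho,\chi^2\omega)$. The new flux is $\chi\rho(\chi a+\Gamma\nabla\chi)$, so the mass and cost converge to their previous values as $R\to\infty$.

The divergence is now $h=\omega\cdot\nabla\chi^2$, and $\int h=0$. Since $\rho$ has a finite first moment, $\rho(|x|\ge R)=o(1/R)$. Cauchy–Schwarz then gives $\|h\|_1=o(R^{-3/2})$.

**Then we repair the divergence.** Define a vector measure $q$ by
$$\int F\cdot dq=\int h(x)\int_0^1F(zx)\cdot x\,dz\,dx .$$
Taking $F=\nabla\varphi$ shows that $\operatorname{div}q=-h$. The measure is supported in the closed orthant within radius $2R$, and its total variation is $\|q\|\le2R\|h\|_1=o(R^{-1/2})$.

Add $q$ to $\chi^2\omega$, add $R^{-1/2}|q|$ to $\chi^2\rho$, and convolve both sums with $k_s$. The result satisfies (1), is smooth, and has compact support in $O$. The added part costs at most
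$$CR^{1/2}\|q\|+C_sR^{-1/2}\|q\|=o(1).$$
Here the first term bounds its contributions to $\int\lambda\cdot x\,d\rho$ and $\int|\omega|^2/\rho$, and the second bounds its contribution to $\int|\nabla\rho|^2/\rho$.

Normalize the mass, and mix in a small multiple of the reference pair. The result is tame. Taking $s$ small, then $R$ large, then the mixing weight small shows that tame pairs approach $C^*$.

**Finally we select continuously.** A small change in $(\lambda,H)$ changes the cost of every pair by a factor uniformly close to $1$. So a tame pair with $J<C^*+\eta$ keeps this property in a neighborhood of the parameters. Combine such pairs $(\rho,m)$ with a locally finite partition of unity. Convexity preserves the cost bound. Locally, all the resulting fields agree outside one compact set, and on that set $m/\rho$ depends continuously on the weights. ∎

### A.3 Proof for Algorithm 1 (Theorem 1)

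Steering occurs only when all surpluses are positive. During a reset, an arm with negative surplus is below target. Theorem A therefore gives strict fairness.

Let $(\rho,a)$ be the pair that Lemma 3 assigns to the true parameters. Throughout, $t$ is large.

**First we analyze one steering round.** Suppose $E_t$ holds and round $t+1$ steers. Since $U(X_t)\le\ln^2t$, we have $|X_t|\le\ln t$ and $|a(X_t)|\le C\ln^4t$. In particular, $w\to0$. Use Lemma 1, (R3) and $\zeta_t=o(\varepsilon_t)$. Writing $a=a(X_t)$, we obtain uniformly
$$\delta_t=\varepsilon_t\big[a+o(1)(1+|a|)\big],\tag{6}$$
$$\mathbb E[\ell_{t+1}\mid\mathcal F_t]=\varepsilon_t^2\big[\tfrac12a^\top H^{-1}a+o(1)(1+|a|^2)\big].\tag{7}$$
Each arm $j\notin B$ is pulled with probability at least $v_j+c$. Moreover,
$$X_{t+1}-X_t=\varepsilon_t(\Delta_t)_B+O(\ln t/t).\tag{8}$$

Let $G=e^{U/2}$. Outside a compact set,
$$\mathcal LG=G\big[-\tfrac18\nabla U^\top\Gamma\nabla U+\tfrac14\operatorname{tr}(\Gamma\nabla^2U)\big].$$
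As $U\to\infty$, we have $|\nabla U|\to\infty$ and $|\nabla^2U|=o(|\nabla U|^2)$. Hence $\mathcal LG\le C-c(1+|\nabla U|^2)G$ on all of $O$.

Within distance $O(\varepsilon_t)$ of $X_t$, the third derivatives of $G$ are at most $G(X_t)$ times a power of $\ln t$. Taylor's formula with (6) and (8) gives
$$\begin{aligned}\mathbb E[G(X_{t+1})\mid\mathcal F_t]&\le G(X_t)+\varepsilon_t^2\big[\mathcal LG+o(1)(1+|\nabla U|^2)G\big](X_t)\\&\le(1-c\varepsilon_t^2)G(X_t)+C\varepsilon_t^2 .\end{aligned}\tag{9}$$

**Next we show that late resets are rare.** On the event that $E_t$ holds and round $t+1$ steers, set $Z_t=G(X_t)$ and $Y_{t+1}=G(X_{t+1})$. Set both to zero otherwise.

Let $\mathcal E_t$ be the event that $E_s$ holds for all $s\in[v_{\min}t/4,t]$. On $\mathcal E_t$, any reset ending in $[t/2,t]$ used the correct set $B$. One that ends at $t$ leaves $X_t=(1,\dots,1)+o(1)$, and the next test succeeds.

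Thus on $\mathcal E_t$, either $Z_t\le Y_t$, or a reset ends at $t$ and $Z_t\le C$. Off $\mathcal E_t$, we still have $Z_t\le e^{\ln^2t}$. Let $\pi_t$ be the probability that round $t$ belongs to a reset. By (5) and (9),
$$\mathbb EY_{t+1}\le(1-c\varepsilon_t^2)\mathbb EZ_t+C\varepsilon_t^2,\qquad\mathbb EZ_t\le\mathbb EY_t+C\pi_t+\text{negligible}.\tag{10}$$
Using only $\pi_t\le1$, we get $\mathbb EY_t\le Ct$.

On $\mathcal E_t$, a test at time $t$ can fail only after a steering round, and only in two ways.

- We have $Y_t>e^{(\ln^2t)/2}$. This has negligible probability by Markov's inequality.
- We have $b_j(t)\le0$ for some $j\notin B$. Let $s$ be the later of $\lceil t/2\rceil$ and the end of the last reset. Either $t-s\ge t/2-1$ and $b_j(s)>-1$, or $b_j(s)\ge ct$. Every round from $s+1$ to $t$ gives $b_j$ drift at least $c$. So the martingale part of $b_j$ must fluctuate by order $t$. This has negligible probability by Azuma's inequality and a union bound over $s$.

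A reset containing round $t$ started after time $v_{\min}t/4$, so $\pi_t$ is negligible. Returning to (10), we conclude that $\sup_t\mathbb EZ_t<\infty$.

Discard the negligible event that $E_t$ fails or round $t+1$ does not steer. On what remains, the laws of $X_t$ are tight in $O$. The variables $|X_t|+|a(X_t)|^2$ are uniformly integrable, because $|x|+|a(x)|^2=o(G(x))$ as $G\to\infty$.

**Now we identify the limit law.** Let $\mathcal M$ be the set of subsequential limits of the laws of $X_t$. It is a tight family of probability measures on $O$. Suppose $X_{t_k}$ converges in law to $\mu$, and fix $S>0$. Choose $s_k<t_k$ with $\sum_{s_k\le t<t_k}\varepsilon_t^2\to S$. Along a subsequence, $X_{s_k}$ converges in law to some $\mu'\in\mathcal M$.

With probability tending to one, all intervening rounds steer with accurate estimates. By (6), (8) and Theorem B(2) with time steps $\varepsilon_t^2$, we get $\mu=\mu'P_S$. Therefore
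$$\|\mu-\rho\|_{TV}\le\sup_{\mu'\in\mathcal M}\|\mu'P_S-\rho\|_{TV}.$$
By tightness and Theorem B(1), the right side tends to zero as $S\to\infty$. So $X_t$ converges in law to $\rho$.

**Finally we add up the regret.** The discarded events contribute $O(1)$ to (2). Uniform integrability and (7) give
$$\mathbb E\,\lambda\cdot b(T)=T^{1/3}\Big(\int\lambda\cdot x\,d\rho+o(1)\Big),$$
$$\mathbb E\,\ell_t=t^{-2/3}\Big(\tfrac12\int a^\top H^{-1}a\,d\rho+o(1)\Big).$$
Since $\sum_{t\le T}t^{-2/3}\sim3T^{1/3}$, we obtain $\mathrm{Reg}_T/T^{1/3}\to J(\rho,a)\le C^*+\eta$. ∎

### A.4 Proof of the Lower Bound (Theorem 2)

The first inequality holds for any sequence, and positivity of $C^*$ follows from Proposition 1. Let $L$ be the $\liminf$ in the theorem. We may assume $L<\infty$.

**First we bound the cost of drift.** Define
$$I(\delta)=\sup_{w\in\mathbb R^B}\big[w\cdot\delta-g(\lambda+w)+g(\lambda)\big].$$
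By (4), $\mathbb E[\ell_{t+1}\mid\mathcal F_t]\ge I(\delta_t)$. The gradient of $g$ is Lipschitz and its $B$-coordinates vanish at $\lambda$, so $I(\delta)\ge c|\delta|^2$. Choosing $w=H^{-1}\delta$ also gives
$$I(\delta)\ge\tfrac12\delta^\top H^{-1}\delta-o(|\delta|^2)\qquad(\delta\to0).\tag{11}$$

**Next we average over horizons.** Let $A_t=\delta_t/\varepsilon_t$, and let $W_N$ be the set of integers in $[\ln N,N/\ln N]$. Then $\sum_{t\in W_N}1/t\sim\ln N$. Uniformly for $t\in W_N$, we have $\sum_{T=t+1}^NT^{-4/3}=(3-o(1))\varepsilon_t$.

By hypothesis $\mathbb E|X_t^-|\to0$, where $X_t^\pm$ are the coordinatewise positive and negative parts. Substituting (2) and exchanging sums gives
$$\sum_{T\le N}\frac{\mathrm{Reg}_T}{T^{4/3}}\ge\sum_{t\in W_N}\frac1t\,\mathbb E\Big[\lambda\cdot X_t^++(3-o(1))\frac{I(\varepsilon_tA_t)}{\varepsilon_t^2}\Big]-o(\ln N).$$

Let $\mu_N$ be the mixture of the laws of $(X_t,A_t)$ over $t\in W_N$, with weights proportional to $1/t$. Along a subsequence attaining $L$, the integrals $\int(|x|+|z|^2)\,d\mu_N(x,z)$ are bounded. Pass to a weak limit $\mu$, which is supported on $\{x\ge0\}$. Nonnegativity of $I$, (11) and lower semicontinuity give
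$$L\ge\int\Big(\lambda\cdot x+\tfrac32z^\top H^{-1}z\Big)d\mu .\tag{12}$$

**Now we show that the limit is stationary.** Fix $\varphi\in C_c^\infty(\mathbb R^B)$. Since $x\cdot\nabla\varphi$ is bounded, changing the scale from $\varepsilon_t$ to $\varepsilon_{t+1}$ changes $\varphi$ by $O(1/t)=O(\varepsilon_t^3)$. Taylor's formula therefore yields
$$\begin{aligned}\mathbb E[\varphi(X_{t+1})-\varphi(X_t)]={}&\varepsilon_t^2\,\mathbb E\big[A_t\cdot\nabla\varphi(X_t)+\tfrac12\operatorname{tr}(\Gamma\nabla^2\varphi(X_t))\big]\\&+O\big(\varepsilon_t^3(1+\mathbb E|A_t|)\big).\end{aligned}$$
Multiply by $\varepsilon_t$ and sum over $W_N$. The left side is $O(1)$ by summation by parts, and the errors total $o(\ln N)$. Divide by $\ln N$ and pass to the limit, using the second-moment bound on $z$. This gives
$$\int\Big(z\cdot\nabla\varphi(x)+\tfrac12\operatorname{tr}(\Gamma\nabla^2\varphi(x))\Big)d\mu=0 .$$
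Let $\rho$ be the $x$-marginal of $\mu$, and let $a(x)=\mathbb E_\mu[z\mid x]$. These form a stationary pair. By (12) and Jensen's inequality, $L\ge J(\rho,a)\ge C^*$. ∎

### A.5 Proof for Algorithm 2 (Theorem 3)

**First we check fairness.** The least-norm optimum is unique, so permuting the contexts permutes their assignments. Consider the $n$th round of epoch $k$. Condition on the earlier epochs, the unordered multiset of this epoch's first $n$ contexts, and its later contexts and pulls. The $n$th context is then uniform in the multiset, so arm $i$ is pulled with probability at least $v_i$.

These conditionings form a backward filtration, as in conformal prediction [24]. By Azuma's inequality, every arm $i$ gets at least $v_i2^k/2$ pulls in the epoch, except with probability $Ce^{-c2^k}$. So Lemma 2 applies in each epoch, to the frozen $\hat u$ and the $n$ contexts being assigned. Let $\zeta$ be its error.

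**Next we bound the regret of one round.** The dual of the assignment problem minimizes $\hat g$ over $y\ge0$. By complementary slackness, a context is assigned only to arms maximizing $\hat u+\hat\lambda$. The priced loss of such an arm $i$ is at most $2\zeta$.

If that loss is positive, then $i$ maximizes $u+\lambda+2\zeta\mathbf e_i$ but not $u+\lambda$. The fraction of contexts with this property is
$$\bar p_i(\lambda+2\zeta\mathbf e_i)-\bar p_i(\lambda)\le C\zeta .$$
By symmetry, $\mathbb E\ell_t\le C\,\mathbb E\zeta^2\le C/n$.

When $\zeta<\min_{i\in B}\lambda_i$, every $i\in B$ has $\hat\lambda_i>0$, so its constraint is tight. Hence $\Pr(i_t=i)-v_i\le Ce^{-cn}$ for $i\in B$. By (2), epoch $k$ contributes $O(k+1)$ regret. Summing over $k\le\log_2T$ proves the theorem. ∎

### A.6 Proof for Algorithm 3 (Theorem 4)

Strict fairness follows from Theorem A. Fix $t<T$, and write $b=b(t)$ and $\tau=\tau_{t+1}$. Put
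$$y_i=\frac{\Lambda^3}{b_i+\Lambda}\le2\Lambda^2,\qquad z_i=\frac{b_i\,\mathbf 1\{i\in B\}}{\sqrt{b_i^2+\tau^2}}.$$
Then $w:=-\nabla V^B_{t+1}(b)=y-\Lambda z$. This is the shift the algorithm uses when $\hat B=B$.

**First we bound the change in potential.** Let $\Delta V=V_{t+1}^B(b(t+1))-V_t^B(b(t))$. Advancing time at fixed $b$ adds at most $\sum_iz_i^2\le\Lambda^{-1}\sum_iQ(\Lambda z_i)$. The second-order remainder from moving $b$ is at most $C\sum_iy_i^2/\Lambda^3+C\Lambda/\tau$, and $y_i^2/\Lambda^3\le2Q(y_i)/\Lambda$.

If one of $y_i$ and $\Lambda|z_i|$ is at least twice the other, then $|w_i|$ is at least half the larger. Otherwise, both their squares are at most $2y_i\Lambda|z_i|\le2\Lambda^4/\tau$. In either case, $Q(y_i)+Q(\Lambda z_i)\le CQ(|w|)+C\Lambda^4/\tau$. Therefore
$$\Delta V\le-w\cdot\Delta_t+\frac C\Lambda Q(|w|)+\frac{C\Lambda^3}\tau .$$

**Next we consider three kinds of round,** taking $\Lambda\ge\Lambda_0$ large.

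- If no surplus is negative and $\hat B=B$, then (3) and (4) apply, since $w_j>0$ outside $B$. They give $\mathbb E[\ell_{t+1}+\Delta V\mid\mathcal F_t]\le C\zeta_t^2+C\Lambda^3/\tau$.
- If some surplus is negative, the pulled arm has $y_i=\max_jy_j\ge\Lambda^2$. So $w\cdot\Delta_t\ge f\Lambda^2-2\Lambda$, while $Q(|w|)\le C\Lambda^2$. Hence $\ell_{t+1}+\Delta V\le C\Lambda^3/\tau$.
- In any other round, $\hat B\ne B$ and $\ell_{t+1}+\Delta V\le C\Lambda^3$. By (5), the expected number of such rounds is bounded.

**Now we sum.** We have $\sum_t1/\tau_t\le C\Lambda\ln T$ and $\sum_t\mathbb E\zeta_t^2\le C\ln T$. Since $V_0^B(0)\le0$,
$$\sum_{t\le T}\mathbb E\ell_t+\mathbb EV_T^B(b(T))\le C\Lambda^4\ln T .$$
For $\Lambda\ge\max_i\lambda_i$, we also have $V_T^B(b(T))\ge\lambda\cdot b(T)-C\Lambda^4\ln T$. Identity (2) completes the proof. ∎

### A.7 Proof of Proposition 1

For $\kappa,\beta>0$, the ground state of $-\kappa\,d^2/dx^2+\beta x$ on the half-line, with a Dirichlet condition at zero, is a shifted and scaled Airy function. Consequently,
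$$\min\Big\{\int_0^\infty(\beta x\psi^2+\kappa\psi'^2)\,dx:\ \psi(0)=0,\ \int\psi^2=1\Big\}=\alpha(\beta^2\kappa)^{1/3}.\tag{13}$$

**For the lower bound,** Lemma 3 lets us consider only tame pairs. Let $\psi_i^2$ be the marginal density of $x_i$, and let $m_i$ be the integral of $a_i\rho$ over the other coordinates. Equation (1) gives $m_i'=\frac12\sigma_i^2(\psi_i^2)''$. Both $m_i$ and $(\psi_i^2)'$ vanish at zero, so $m_i=\sigma_i^2\psi_i\psi_i'$. By Cauchy–Schwarz,
$$\int a_i^2\,d\rho\ge\int\frac{m_i^2}{\psi_i^2}=\sigma_i^4\int\psi_i'^2 .$$
Now use $a^\top H^{-1}a\ge|a|^2/\|H\|$, and apply (13) to each coordinate with $\beta=\lambda_i$ and $\kappa=3\sigma_i^4/(2\|H\|)$.

**For the upper bound,** let $\psi_i$ attain (13) with $\beta=\lambda_i$ and $\kappa=\frac32(\Gamma H^{-1}\Gamma)_{ii}$. Take $\rho=\prod_i\psi_i^2$ and $a=\Gamma(\psi_i'/\psi_i)_{i\in B}$. Then $a\rho=\frac12\Gamma\nabla\rho$, so the pair is stationary. The cross terms in $J$ vanish because $\int\psi_i\psi_i'=0$. The remaining terms sum to the stated bound. ∎
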